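# MODEL SELECTION BY MULTIFOLD CROSS VALIDATION AT THE CRITICAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Multifold cross validation (CV) is often used to tune a norm penalty, and the model is then read off the fit to the whole sample. We ask how many observations this requires and how many should be deleted. The design and errors are Gaussian, the signal is strong, and the sample size $n$ is of the order of the statistical dimension $\delta$. At least a power of $n$ observations are deleted, and the training size $m$ exceeds $\delta$ by a fixed factor. For any norm satisfying a curvature condition, we show that CV on a fine grid chooses a penalty asymptotically proportional to $\sqrt{m-\delta}/m$. This yields sharp thresholds for correct selection, and the best training size is $2\delta$. For the lasso with a well-conditioned, irrepresentable covariance, and sparsity $k$ between polylogarithmic and $p^{1-c}$, the smallest sample size at which CV succeeds is five times that needed with an ideally chosen penalty. For $p$ independent covariates it is $10k\log p$. For the nuclear norm and a $q\times q$ matrix of rank $k=q^{1-o(1)}=o(q)$, under an isotropic design, it is about $26.5kq$.

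## 1. Introduction

A user of cross validation must decide how many observations to hold out. For nested least squares models, Zhang (1993) showed that deleting $d\sim\lambda n$ of them amounts to the final prediction error criterion with weight $(2-\lambda)/(1-\lambda)$. The limiting probability of a correct choice then increases with $\lambda$ but stays below one. Zhang looked for a threshold that could guide the choice of $d$, and found none. Shao (1993) obtained consistency by letting $d/n\to1$.

Candidate models are now more often generated by a convex penalty. Here CV is generally thought to overselect, because the penalty that predicts best does so [Leng, Lin and Wahba (2006), Meinshausen and Bühlmann (2006)]. Chetverikov, Liao and Chernozhukov (2021) bound the error and the model size of the cross-validated lasso up to logarithmic factors. Feng and Yu (2019) obtain consistency by validating unpenalized refits with $d/n\to1$. For a deterministic penalty much more is known: Wainwright (2009) found the exact sample size at which the lasso begins to identify the model. Our goal is the corresponding result for the penalty that CV chooses. At this scale the threshold that Zhang sought does exist.

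Let
$$Y=X\beta+\varepsilon,\qquad 0\ne\beta\in\mathbb R^p,$$
where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is positive definite, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Let $f$ be a norm. For a set $s$ of $d$ cases, put $m=n-d$ and let $\hat\beta_{(-s)}(t)$ minimize
$$\frac1{2m}\|Y_{(-s)}-X_{(-s)}b\|^2+tf(b).\tag{1.1}$$
Ties are broken using the training data only. Given sets $s_1,\dots,s_N$ of size $d$, chosen independently of the data, define
$$\mathrm{CV}(t)=\frac1{Nd}\sum_{j=1}^N\|Y_{s_j}-X_{s_j}\hat\beta_{(-s_j)}(t)\|^2.\tag{1.2}$$
This includes all three of Zhang's criteria: exhaustive delete-$d$ CV, $r$-fold CV and repeated learning-testing. Let $\hat t$ minimize (1.2) over a grid $\mathcal T$. As usual, the final estimate $\hat\beta$ minimizes $(2n)^{-1}\|Y-Xb\|^2+\hat tf(b)$.

For the lasso, let $n_0$ be Wainwright's sample size and $\delta$ the statistical dimension, both defined below. With independent covariates and $k$ nonzero coefficients, $n_0\sim2k\log p$ and $\delta\sim2k\log(p/k)$. Suppose that $n\asymp n_0$, $m\ge(1+c)\delta$, $d\ge n^c$, and that the design, sparsity and signal strength are as in Section 3. We prove that the sharp condition for $\hat\beta$ to have the correct signs is
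$$\frac n{n_0}>1+\frac{m^2}{\delta(m-\delta)}.\tag{1.3}$$
The right side has minimum 5, attained at $m=2\delta$. The constant 5 does not depend on the design. When $n/n_0$ exceeds 5, the limiting probability of a correct choice jumps from zero to one as $d$ grows, and later falls back to zero.

The closest earlier work concerns the penalty that minimizes risk. Its form (2.1) is due to Oymak, Thrampoulidis and Hassibi (2013), with a proof for small noise and proportional dimensions in Thrampoulidis, Panahi and Hassibi (2015). For the lasso with $p$ proportional to $n$, Miolane and Montanari (2021) analyze the risk after CV. In that regime Zhu and Jiang (2026) determine the cross-validated penalty, and they obtain the same dependence on $m$ in their strong-signal limit. These papers do not treat exact model selection. For that purpose we need sparser regimes, where a limit theorem for the risk is not enough and risks that differ by a vanishing amount must be separated.

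Section 2 locates $\hat t$ for a general norm and gives a selection threshold for polyhedral norms. Sections 3 and 4 deal with the lasso and the nuclear norm. Section 5 discusses the choice of $d$.

## 2. Basic results

The substitution $b\mapsto\Sigma^{1/2}b$ standardizes the design, replaces $f$ by another norm and leaves (1.2) unchanged. We therefore take $\Sigma=I$ in this section. All quantities may depend on $n$. The letters $c,C$ denote positive constants that may change from line to line, and inequalities are asserted for large $n$.

Let $K=\partial f(\beta)$ be the subdifferential at $\beta$, and put
$$\varphi(h)=\max_{v\in K}\langle v,h\rangle,\qquad F(h)=f(\beta+h)-f(\beta)\ge\varphi(h).$$
For $g\sim N(0,I_p)$ and $u\ge0$, let $D(u)=\mathbf E\operatorname{dist}^2(g,uK)$. The distance is convex in $u$, and hence so is $\sqrt D$. Define
$$\delta=\min_{u\ge0}D(u)=D(u_*),\qquad t_m=\sigma u_*\frac{\sqrt{m-\delta}}m.\tag{2.1}$$
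The number $\delta$ is the standard expression for the statistical dimension, which governs noiseless recovery [Amelunxen, Lotz, McCoy and Tropp (2014)]. Let $\nu_u$ be the unit vector pointing to $g$ from the nearest point of $uK$; it is arbitrary if $g\in uK$.

**ASSUMPTION A.** $\delta\to\infty$, $n\le C\delta$, $m\ge(1+c)\delta$ and $d\ge n^c$.

**ASSUMPTION B.** For some $\ell\to\infty$ with $\ell=\delta^{o(1)}$,
$$\ell^{-1}(x-1)^2\le D(xu_*)/\delta-1\le\ell(x-1)^2\qquad\text{when }|x-1|\le1/\ell.$$

**ASSUMPTION C.** For every fixed $a>0$,
$$\inf_{u>0}\mathbf P\{u_*(F-\varphi)(a\sigma\nu_u)\le\sigma\delta^{1/4}\}\to1.$$

**ASSUMPTION D.** The grid $\mathcal T$ is deterministic and geometric with ratio $1+1/n$, and its range contains $t_m$. For some $\Lambda\ge\max(n,p,|\mathcal T|)$ with $\log\Lambda=\delta^{o(1)}$, we have $\Lambda^{-1}\|b\|\le f(b)\le\Lambda\|b\|$ for all $b$, and either $N\le\Lambda$ or $\|\beta\|\le\Lambda\sigma$.

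Assumption C says that the signal is strong. By Dini's theorem it holds for any norm once $\beta$ is multiplied by a large enough factor. Assumptions B and C are verified under explicit conditions in Sections 3 and 4.

Let $T=(K-K)^\perp$ and $p_T=\dim T$. All points of $K$ have the same projection $e$ on $T$. Write $K_0=K-e$, and let $g_\perp$ be the projection of $g$ on $T^\perp$. Then
$$D(u)=p_T+u^2\|e\|^2+D_0(u),\qquad D_0(u)=\mathbf E\operatorname{dist}^2(g_\perp,uK_0).\tag{2.2}$$
Since $D_0$ is convex,
$$D(u)-\delta\ge\|e\|^2(u-u_*)^2.\tag{2.3}$$
Also $\langle v,\beta\rangle=f(\beta)$ on $K$. Hence $\beta\in T$, $\|e\|\ge1/\Lambda$ and $u_*\le\Lambda\sqrt\delta$.

The first two lemmas concern one training set, so $X$ and $\varepsilon$ have $m$ rows there. Rescale so that $\sigma=1$. Put $\eta=\delta^{-1/4}$, $\rho=\delta/m$ and
$$R(h)=\frac{\|\varepsilon-Xh\|}{\sqrt m},\qquad\psi(h)=\frac{u_*F(h)}{\sqrt m},$$
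$$A(x)=\sqrt{D(xu_*)/m},\qquad G_x(a)=\sqrt{1+a^2}-A(x)a.$$
The minimum of $A$ is $A(1)=\sqrt\rho$. The minimum of $G_1$ is $\tau_*=\sqrt{1-\rho}$, attained at $a_*=\sqrt{\rho/(1-\rho)}$.

We use the inequality of Gordon (1985) in the form given by Thrampoulidis, Oymak and Hassibi (2015). Let $M,g',g''$ have independent standard normal entries, let $z,w$ range over compact sets, and let $H$ be continuous. Then, for every real $y$,
$$\mathbf P\Big(\min_z\max_w\{w^\top Mz+H(z,w)\}<y\Big)\le2\mathbf P\Big(\min_z\max_w\{\|z\|\langle g',w\rangle+\|w\|\langle g'',z\rangle+H(z,w)\}\le y\Big).\tag{2.4}$$
The idea of applying it to both a primal and a dual problem goes back to Stojnic (2013).

**LEMMA 1.** *Under Assumptions A to D, let $a>0$ be deterministic and bounded. With probability at least $1-e^{-c\sqrt\delta}$, for all $x>0$,*
$$R(h)+x\psi(h)\ge G_x(\|h\|)-C\eta(1+x)(1+\|h\|)\quad\text{for all }h,\tag{2.5}$$
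$$\max_{\|w\|=1}\min_{\|h\|=a}\{m^{-1/2}\langle w,\varepsilon-Xh\rangle+x\psi(h)\}\le G_x(a)+C\eta(1+x).\tag{2.6}$$

PROOF. First fix $x$, and put $u=xu_*$ and $M=[\varepsilon,-X]$. Apply (2.4) to unit vectors $z=(z_0,z_1)\in\mathbb R\times\mathbb R^p$ and $w$, with $H=u\varphi(z_1)+\sqrt{D(u)}\|z_1\|$ and $g''=(g_0,-g)$. Since $\langle g,z_1\rangle-u\varphi(z_1)\le\|z_1\|\operatorname{dist}(g,uK)$, the comparison variable is at least
$$\|g'\|-|g_0|-\big(\operatorname{dist}(g,uK)-\sqrt{D(u)}\big)_+.$$
By Gaussian concentration this exceeds $\sqrt m(1-C\eta)$, except with probability $e^{-c\sqrt\delta}$. Taking $z$ proportional to $(1,h)$ and using $F\ge\varphi$ gives (2.5).

Next apply (2.4) to the negative of the max-min in (2.6), with $w$ as the outer variable. The probability that the left side of (2.6) exceeds $y$ is at most twice the probability that
$$\sqrt{1+a^2}\,\|g'\|+g_0+\min_{\|h\|=a}\{uF(h)-\langle g,h\rangle\}\ge y\sqrt m.$$
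Take $h=a\nu_u$. When $g\notin uK$, we have $\langle g,\nu_u\rangle-u\varphi(\nu_u)=\operatorname{dist}(g,uK)$. This distance has variance at most one, so it equals $\sqrt{D(u)}+O_p(1)$ uniformly in $u$. The function $F-\varphi$ is nondecreasing along rays, so Assumption C applies. Thus the median of the left side of (2.6) is at most $G_x(a)+C\eta(1+x)$. That side is a $C/\sqrt m$-Lipschitz function of $M$, and concentration gives (2.6).

To make the bounds uniform in $x$, divide them by $1+x$, divide (2.5) also by $1+\|h\|$, and put $\theta=1/(1+x)$. Note that
$$\theta A(x)=m^{-1/2}\{\mathbf E\operatorname{dist}^2(\theta g,(1-\theta)u_*K)\}^{1/2}.$$
On the event $\|M\|_{\rm op}\le3(\sqrt m+\sqrt p)$, which fails with probability at most $e^{-cm}$, every term is $C\Lambda^2$-Lipschitz in $\theta$. A union bound over a net of $C\Lambda^3$ points in $(0,1)$ finishes the proof. □

**LEMMA 2.** *Under Assumptions A to D, the following holds with probability at least $1-e^{-c\sqrt\delta}$. For every $t>0$ and every minimizer $\beta+\hat h$ of* (1.1):

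(i) *if $|t/t_m-1|\le1/n$, then $\|\hat h\|\le a_*+C\sqrt{\ell\eta}$;*

(ii) *if $|t/t_m-1|>C/\ell$, then $\|\hat h\|\ge a_*+\ell^{-6}$;*

(iii) *in all cases, $\|\hat h\|\ge a_*-C/\ell$.*

PROOF. Work on the events of Lemma 1 for $a=a_*$ and $a=a_*+2\ell^{-6}$. Write $\hat R=R(\hat h)$, $\hat\psi=\psi(\hat h)$ and $\hat a=\|\hat h\|$. A zero residual would give $0\in\partial f(\beta+\hat h)$ and hence $Y=0$, so $\hat R>0$ almost surely. Put
$$\tau=t\sqrt m/u_*=\tau_*t/t_m,\qquad x=\tau/\hat R.$$
Let $w$ be the residual vector scaled to unit length. The optimality condition for (1.1) reads
$$m^{-1/2}\langle w,\varepsilon-Xh\rangle+x\psi(h)\ge\hat R+x\hat\psi\quad\text{for all }h.$$
Hence, for both values of $a$,
$$G_x(\hat a)-C\eta(1+x)(1+\hat a)\le\hat R+x\hat\psi\le G_x(a)+C\eta(1+x).\tag{2.7}$$
Since $A(x)\ge A(1)$, it follows that
$$\hat R+x\hat\psi\le\tau_*+C\eta(1+x).\tag{2.8}$$
For $|x'-1|\le1/\ell$, minimize the right side of (2.5) over $\|h\|$ and use Assumption B. This gives
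$$\hat R+x'\hat\psi\ge\tau_*-C\ell(x'-1)^2-C\eta.\tag{2.9}$$

*Case 1: $|x-1|\le\ell^{-2}$.* Subtracting (2.8) from (2.9) with $x'=x\pm\ell^{-2}$ gives $|\hat\psi|\le C/\ell$. Hence $|\hat R-\tau_*|\le C/\ell$, and so $|t/t_m-1|\le C/\ell$. Moreover, (2.7), (2.8) and Assumption B give
$$G_1(\hat a)-\tau_*\le C\{\ell(x-1)^2+\eta\}(1+\hat a).$$
The left side is at least $c\min\{|\hat a-a_*|^2,|\hat a-a_*|\}$. Therefore
$$|\hat a-a_*|^2\le C\{\ell(x-1)^2+\eta\}.\tag{2.10}$$

*Case 2: $|x-1|>\ell^{-2}$.* Assumption B and the convexity of $A$ give
$$A(x)-A(1)\ge c\ell^{-3}|x-1|\ge c\ell^{-5}(1+x).$$
The function $a/\sqrt{1+a^2}$ is increasing and 1-Lipschitz, and it equals $A(1)$ at $a_*$. Thus $G_x'\le-c\ell^{-5}(1+x)$ on $[0,a_*+2\ell^{-6}]$. If $\hat a<a_*+\ell^{-6}$, then
$$G_x(\hat a)-G_x(a_*+2\ell^{-6})\ge c\ell^{-11}(1+x),$$
which contradicts (2.7). The two cases together prove (ii) and (iii).

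For (i), multiply (2.9) at $x'=1$ by $x$ and subtract (2.8). The result is
$$(x-1)(\tau_*-\hat R)\le C\eta(1+x).$$
Since $\hat R=\tau/x$ and $|\tau-\tau_*|\le1/n$, this gives $(x-1)^2\le C\eta(1+x)^2$. Hence $|x-1|\le C\sqrt\eta$, and (2.10) applies. □

**THEOREM 1.** *Under Assumptions A to D, with probability at least $1-\exp(-\delta^c)$,*
$$\Big|\frac{\hat t}{t_m}-1\Big|\le\frac C\ell,\qquad\Big|\frac{\mathrm{CV}(\hat t)}{\sigma^2}-\frac m{m-\delta}\Big|\le\frac C\ell.$$

PROOF. Take $\sigma=1$ and condition on the splits. Given a training set, its mean validation error at $t$ is $(1+\|\hat h\|^2)\chi_d^2/d$. Call a split good if the conclusion of Lemma 2 holds for it and these chi-square factors lie in $1\pm d^{-1/4}$ for all $t\in\mathcal T$. A split is bad with probability $\pi\le\exp(-\delta^c)$. By Markov's inequality, the fraction of bad splits is at most $\sqrt\pi$, except with probability $\sqrt\pi$.

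Choose $t_0\in\mathcal T$ with $|t_0/t_m-1|\le1/n$. We first bound the contribution of the bad splits to $\mathrm{CV}(t_0)$. If $N\le\Lambda$, there are none, except with probability $\Lambda\pi$. Otherwise $\|\beta\|\le\Lambda$. Since $\sqrt D$ is $\Lambda$-Lipschitz, Assumption B implies $t_0\ge c/(\Lambda\ell^2)$. Comparison with $b=0$ in (1.1) gives
$$\|\hat\beta_{(-s)}(t_0)\|\le\Lambda\|Y_{(-s)}\|^2/(2mt_0).$$
So each validation error at $t_0$ has second moment at most $\Lambda^C$, and the bad splits contribute at most $\Lambda^C\sqrt\pi$ in expectation. In either case their contribution is below $\delta^{-1}$, except with probability $\exp(-\delta^c)$.

Lemma 2(i) now gives $\mathrm{CV}(t_0)\le1+a_*^2+\delta^{-c}$. For lower bounds we may discard the bad splits. Lemma 2(ii) gives $\mathrm{CV}(t)\ge1+a_*^2+c\ell^{-6}$ at every grid point with $|t/t_m-1|>C/\ell$. As $\ell=\delta^{o(1)}$, no such point is a minimizer. The second assertion follows from Lemma 2(iii) and $1+a_*^2=m/(m-\delta)$. □

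We now return to the full sample. Following Wainwright (2009) and Vaiter, Golbabaee, Fadili and Peyré (2015), we construct the only candidate for a solution with the correct model. Let $X_T$ be the restriction of $X$ to $T$, and put
$$h^\circ(t)=(X_T^\top X_T)^{-1}(X_T^\top\varepsilon-nte)\in T,\qquad v^\circ(t)=\frac{X^\top(\varepsilon-Xh^\circ(t))}{nt}.$$
The projection of $v^\circ(t)$ on $T$ is $e$. The first half of our last assumption is the irrepresentable condition.

**ASSUMPTION E.** The origin lies in the relative interior of $K_0$. For some numbers $\omega>0$, the gauge $\gamma(z)=\inf\{u>0:z\in uK_0\}$ satisfies $\gamma(g_\perp)/\omega\to1$ in probability.

Define
$$\Psi(t)=\omega^2\Big\{\frac{\sigma^2(n-p_T)}{n^2t^2}+\frac{\|e\|^2}{n-p_T}\Big\}.\tag{2.11}$$

**LEMMA 3.** *Suppose that Assumption E holds and $n-p_T\ge cn$. If $t>0$ is deterministic and $\tilde t/t\to1$ in probability, then $\gamma(v^\circ(\tilde t)-e)^2/\Psi(t)\to1$ in probability, and $\|h^\circ(\tilde t)\|=O_p(\sigma+t\|e\|)$.*

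PROOF. Write $\varepsilon-Xh^\circ(t)=r_1+ntr_2$, where $r_1$ is the residual of $\varepsilon$ on $X_T$ and $r_2=X_T(X_T^\top X_T)^{-1}e$. These vectors are orthogonal. Their squared lengths are distributed as $\sigma^2\chi^2_{n-p_T}$ and $\|e\|^2/\chi^2_{n-p_T+1}$, and both vectors are independent of $X_{T^\perp}$. Given them, $v^\circ(t)-e$ is distributed as $\|r_1+ntr_2\|g_\perp/(nt)$. This proves the first claim when $\tilde t=t$.

In general $v^\circ(\tilde t)-v^\circ(t)=(\tilde t^{-1}-t^{-1})X_{T^\perp}^\top r_1/n$. This vector and its negative have gauge $o_p(\Psi(t)^{1/2})$, and $\gamma$ is subadditive. The second claim holds because the singular values of $X_T$ exceed $c\sqrt n$ with probability tending to one. □

Under Assumption A, (2.2) gives $n-p_T\ge cn$ and $t_m\|e\|\le\sigma$. For a polyhedral norm, we say that $b$ has the correct model if $\partial f(b)=\partial f(\beta)$. For the $\ell_1$ norm this means that $b$ and $\beta$ have the same signs.

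**THEOREM 2.** *Let $f$ be polyhedral and let Assumptions A, B, D and E hold. Suppose that the signal is so strong that, for each fixed $a$, eventually $F=\varphi$ on $\{\|h\|\le a\sigma\}$. Then the probability that $\hat\beta$ has the correct model tends to one if $\limsup\Psi(t_m)<1$, and to zero if $\liminf\Psi(t_m)>1$.*

PROOF. Assumption C holds trivially. By Theorem 1, Lemma 3 applies with $t=t_m$ and $\tilde t=\hat t$. Evaluate $h^\circ$ and $v^\circ$ at $\hat t$.

If $\partial f(\hat\beta)=K$, then $\langle v,\hat\beta\rangle$ is constant on $K$, so $\hat\beta\in T$. Projecting the optimality condition on $T$ gives $\hat\beta=\beta+h^\circ$. Hence $v^\circ\in K$, that is, $\gamma(v^\circ-e)\le1$. This proves the second assertion.

For the first, $h^\circ\in T$ and $\|h^\circ\|=O_p(\sigma)$, so the signal condition gives
$$\mathbf P\{\partial f(\beta+h^\circ)=K\}\to1.\tag{2.12}$$
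Also $v^\circ$ lies in the relative interior of $K$ with probability tending to one. On these events $\beta+h^\circ$ is a minimizer. Any minimizer $b$ has the same fitted values, so $v^\circ\in\partial f(b)$. The linear function $\langle v,b\rangle$ is then maximized over $K$ at a relative interior point, which forces $b\in T$. Since $X_T$ is injective, $b=\beta+h^\circ$. □

The splitting scheme enters $\Psi(t_m)$ only through $\sqrt{m-\delta}/m$. Whatever the norm, this is largest at $m=2\delta$.

## 3. The cross-validated lasso

Let $f(b)=\|b\|_1$ in the original coordinates. Let $S$ be the support of $\beta$, and put
$$k=|S|,\qquad\varsigma=\operatorname{sign}(\beta_S),\qquad b_0=\min_{j\in S}|\beta_j|,$$
$$Q=\varsigma^\top\Sigma_{SS}^{-1}\varsigma,\qquad\zeta=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\varsigma.$$

**ASSUMPTION F.** The matrix $\Sigma$ has unit diagonal and bounded operator norm, the absolute row sums of $\Sigma^{-1}$ are bounded, and $\max_{j\notin S}|\zeta_j|\le1-c$. Moreover, $k\to\infty$, $k\le p^{1-c}$, $\log p=k^{o(1)}$ and $\sqrt k\,b_0/\sigma\to\infty$.

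The eigenvalues of $\Sigma$ then lie in $[c,C]$, and $Q\asymp k$. When $n\asymp k\log p$, the signal condition asks only that $b_0$ be of larger order than $\sigma\sqrt{(\log p)/n}$.

Let $Z\sim N(0,\Gamma)$, where $\Gamma=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$. After standardization,
$$K=\Sigma^{-1/2}\{v:v_S=\varsigma,\ \|v\|_\infty\le1\},\qquad T=\Sigma^{1/2}\mathbb R^S,\qquad e=\Sigma^{-1/2}\zeta.$$
Thus $p_T=k$ and $\|e\|^2=Q$. We may take $\Sigma^{1/2}g_\perp=(0,Z)$, so that
$$\gamma(g_\perp)=\max_{j\notin S}\max\Big\{\frac{Z_j}{1-\zeta_j},\frac{-Z_j}{1+\zeta_j}\Big\}.$$
Put $\omega=\mathbf E\gamma(g_\perp)$ and $n_0=Q\omega^2$. For $\Sigma=I$ we have $n_0\sim2k\log p$.

**LEMMA 4.** *Assumption F implies Assumptions B, C and E. Moreover,*
$$u_*^2\sim2\log(p/k),\qquad\delta\sim Qu_*^2,\qquad(1-o(1))\delta\le n_0\le C\delta.$$

PROOF. We have $\|\zeta\|^2\le Ck$. Also $\sum_{j\notin S}(1-\Gamma_{jj})\le Ck$, since this is the trace of a matrix of bounded norm and rank at most $k$. So at least $p/2$ indices have $\Gamma_{jj}\ge1-o(1)$.

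*The values of $u_*$ and $\delta$.* The eigenvalue bounds give
$$D_0(u)\asymp\sum_{j\notin S}\mathbf E(|Z_j+u\zeta_j|-u)_+^2.$$
Let $L=2\log(p/k)$ and fix $\epsilon\in(0,1)$. By symmetry and convexity, each summand is at least its value with $\zeta_j=0$. Hence $D_0(u)\ge k(p/k)^{\epsilon/2}\gg kL$ when $u^2\le(1-\epsilon)L$.

Now take $u=\sqrt L/(1-\epsilon)$. At most $Ck/\epsilon^2$ indices have $|\zeta_j|>\epsilon$, and each contributes at most one to the sum. The others contribute at most $Cpe^{-L/2}=Ck$ in total. By (2.2),
$$Qu_*^2\le\delta\le QL(1-\epsilon)^{-2}+O(k).$$
The lower bound on $D_0$ then forces $u_*^2\ge(1-\epsilon)L$. Letting $\epsilon\downarrow0$ proves the first two relations.

*Assumption E.* The variable $\gamma(g_\perp)$ is a maximum of at most $2p$ centered normals with bounded variances. So its variance is bounded and $\omega^2\le C\log p$. Each row of $\Gamma$ has at most $C/\epsilon^2$ entries larger than $\epsilon$ in absolute value. We can therefore select $c\epsilon^2p$ indices with variances $1-o(1)$ and pairwise covariances in $[-\epsilon,\epsilon]$. For suitable fixed signs, $\gamma(g_\perp)$ dominates the maximum of $\pm Z_j$ over these indices. The Sudakov–Fernique inequality, followed by $\epsilon\downarrow0$, gives $\omega^2\ge(2-o(1))\log p$. This proves Assumption E and the bounds on $n_0$.

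*Assumption B.* The lower bound follows from (2.3). For the upper bound, put $z=\Sigma^{1/2}g$ and $\phi(h)=\varsigma^\top h_S+\|h_{S^c}\|_1$. Then
$$\operatorname{dist}^2(g,uK)=\max_h\{2\langle z,h\rangle-h^\top\Sigma h-2u\phi(h)\}.$$
The maximizer $h$ satisfies $\Sigma h=z-uv$, with $\|v\|_\infty\le1$ and $\langle v,h\rangle=\phi(h)$, and the maximum equals $h^\top\Sigma h$. The maximizer is continuous and piecewise linear in $(z,u)$. On each piece,
$$h_J=\Sigma_{JJ}^{-1}(z_J-uv_J),\qquad J=S\cup\operatorname{supp}h,$$
where $v_J$ is a fixed sign vector. It follows that $D'=-2\mathbf E\phi(h)$ is absolutely continuous, with
$$D''=2\mathbf E\,v_J^\top\Sigma_{JJ}^{-1}v_J\le C\,\mathbf E|J|.$$
Stein's identity, used as in Zou, Hastie and Tibshirani (2007), gives $\mathbf E|J|=\mathbf E\langle z,h\rangle=D-uD'/2$. Thus
$$0\le D''\le C(D+u|D'|).$$
Let $W$ be the maximum of $|D'|$ on the interval $|u-u_*|\le c_1/u_*$. Since $D'(u_*)=0$, we have $W\le Cc_1(\delta/u_*+W)$. For a small constant $c_1$ this gives $W\le C\delta/u_*$, and hence $D''\le C\delta$ on the interval. Assumption B follows with $\ell=C\log p$.

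*Assumption C.* In the original coordinates, $\nu_u$ is $h/\operatorname{dist}(g,uK)$. The row sum condition gives $\|h\|_\infty\le C(\|z\|_\infty+u)$. Also
$$D(u)\ge\max(\delta,Qu^2)\ge ck(\log p+u^2).$$
Hence all coordinates of $\nu_u$ are at most $C/\sqrt k$ in absolute value, with probability tending to one uniformly in $u$. Adding $a\sigma\nu_u$ to $\beta$ then changes no sign on $S$, so $F=\varphi$ at that point. □

**THEOREM 3.** *Let Assumptions A, D and F hold, and suppose that $n/n_0\to\kappa$ and $\delta/m\to\rho$. Then*
$$\mathbf P\{\operatorname{sign}\hat\beta=\operatorname{sign}\beta\}\to\begin{cases}1,&\kappa>1+\dfrac1{\rho(1-\rho)},\\[2ex]0,&\kappa<1+\dfrac1{\rho(1-\rho)}.\end{cases}$$

PROOF. Since $k=o(n)$, (2.11) becomes
$$\Psi(t)\sim\frac{n_0}n\Big(1+\frac{\sigma^2}{Qt^2}\Big).\tag{3.1}$$
By Lemma 4, $Qt_m^2/\sigma^2\to\rho(1-\rho)$. The proof of Theorem 2 used its signal condition only for Assumption C and for (2.12). It remains to check (2.12).

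In the original coordinates,
$$h^\circ_S=(X_S^\top X_S)^{-1}X_S^\top\varepsilon-\hat t\,n(X_S^\top X_S)^{-1}\varsigma.$$
The first term has maximum norm $O_p(\sigma\sqrt{(\log k)/n})=O_p(\sigma/\sqrt k)$. For a fixed vector $a\ne0$, the ratio $a^\top\Sigma_{SS}^{-1}a/a^\top(X_S^\top X_S)^{-1}a$ is $\chi^2_{n-k+1}$. Apply this to each coordinate vector plus or minus $\varsigma/\sqrt k$. A union bound and polarization give
$$\|(n-k+1)(X_S^\top X_S)^{-1}\varsigma-\Sigma_{SS}^{-1}\varsigma\|_\infty=O_p\big(\sqrt{k(\log k)/n}\big)=O_p(1).$$
Further, $\|\Sigma_{SS}^{-1}\varsigma\|_\infty=\|\Sigma^{-1}\zeta\|_\infty\le C$. Therefore $\|h^\circ\|_\infty=O_p(\sigma/\sqrt k+t_m)=o_p(b_0)$, which proves (2.12). □

The same argument applies to a deterministic penalty when $n\asymp n_0$. By (3.1), any $t$ with $\sigma/\sqrt k\ll t\ll b_0$ succeeds if $\kappa>1$, and no deterministic $t$ succeeds if $\kappa<1$. So $n_0$ is Wainwright's threshold.

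**COROLLARY 1.** *Let Assumptions D and F hold, and let $n/n_0\to\kappa\in(0,\infty)$. If $\kappa<5$, the probability of correct signs tends to zero for every splitting scheme satisfying Assumption A. If $\kappa>5$, it tends to one for every scheme with $m\sim2\delta$.*

PROOF. For the first claim, pass to subsequences on which $\delta/m$ converges, and use $\rho(1-\rho)\le1/4$. For the second, Lemma 4 shows that $m\sim2\delta$ satisfies Assumption A. □

## 4. The cross-validated nuclear norm

Now let $\beta$ be a $q\times q$ matrix of rank $k$, so that $p=q^2$. Let $\Sigma=I$, let $f$ be the sum of the singular values, and let $b_0$ be the smallest nonzero singular value of $\beta$. The model to be selected is the rank. Bach (2008) studied rank consistency for deterministic penalties in fixed dimension. This norm is not polyhedral, but (2.11) still gives the threshold.

**THEOREM 4.** *Let Assumptions A and D hold. Suppose that $k/q\to0$, $k=q^{1-o(1)}$ and $\sqrt k\,b_0/(q\sigma)\to\infty$. Then $\delta\sim6kq$. If $n/(kq)\to\kappa$ and $m/(kq)\to\mu$, then $\mathbf P(\operatorname{rank}\hat\beta=k)$ tends to one when*
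$$\frac{\kappa^2(\kappa-6)}{(\kappa-2)^2}>\frac{\mu^2}{\mu-6},\tag{4.1}$$
*and to zero when the reverse strict inequality holds.*

PROOF. Take $\sigma=1$. By orthogonal invariance we may assume $\beta=\operatorname{diag}(B,0)$, with $B$ positive diagonal of order $k$. In the corresponding blocks,
$$\varphi(h)=\operatorname{tr}h_{11}+f(h_{22}),\qquad T=\{h:h_{22}=0\},\qquad e=\operatorname{diag}(I_k,0).$$
Thus $p_T\sim2kq$ and $\|e\|^2=k$. The gauge $\gamma$ is the operator norm, so Assumption E holds with $\omega=2\sqrt q$.

Here $D_0(u)=\mathbf E\sum_i(\xi_i-u)_+^2$, where the $\xi_i$ are the singular values of a standard normal matrix of order $q-k$. At $u=(2+\epsilon)\sqrt q$ this tends to zero. For $u\le(2-\epsilon)\sqrt q$ it is at least $c_\epsilon q^2\gg kq$, by the quarter-circle law. Hence (2.2) gives $u_*\sim2\sqrt q$ and $\delta\sim6kq$.

Since $\|v\|^2\le q$ on $K$, the function $D(u)-qu^2$ is concave. As $D$ is convex, it is differentiable and $D(u)-\delta\le q(u-u_*)^2$. Together with (2.3), this gives Assumption B with $\ell=q/k$.

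Next put
$$U=\begin{pmatrix}B+h_{11}\\h_{21}\end{pmatrix}B^{-1/2},\qquad V=B^{-1/2}(B,\ h_{12}).$$
Then
$$\beta+h=UV+\operatorname{diag}(0,h_{22})-\begin{pmatrix}h_{11}\\h_{21}\end{pmatrix}B^{-1}(0,\ h_{12}).$$
Using $f(UV)\le(\|U\|^2+\|V\|^2)/2$, with Frobenius norms, we obtain
$$0\le F(h)-\varphi(h)\le\|h\|^2/b_0.\tag{4.2}$$
This implies Assumption C, so Theorem 1 and Lemma 3 apply. We have $t_m\asymp k^{-1/2}$ and
$$\Psi(t_m)\to\frac{(\kappa-2)\mu^2}{\kappa^2(\mu-6)}+\frac4{\kappa-2}.$$
The limit is less than one exactly when (4.1) holds.

Write $\hat h=\hat\beta-\beta$. Define $R$ and $\psi$ on the full sample, and apply (2.5) there with $x=1$. With probability tending to one, $R(\hat h)+\psi(\hat h)\ge c\|\hat h\|-1$. Comparison with $h=0$ gives $R(\hat h)^2/2+\tau\psi(\hat h)\le1$, where $\tau=\hat t\sqrt n/u_*$ is of order one. Together these show that $\|\hat h\|=O_p(1)$. Since $b_0\to\infty$, we get $\operatorname{rank}\hat\beta\ge k$ with probability tending to one.

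Put $\Delta=\hat h-h^\circ$ and $\hat v=X^\top(Y-X\hat\beta)/(n\hat t)\in\partial f(\hat\beta)$. Since $\|X\|_{\rm op}=O_p(q)$,
$$\|\hat v-v^\circ\|\le O_p(k^{-1/2})\,\|X\Delta\|.\tag{4.3}$$

Suppose that (4.1) holds. With probability tending to one, $v^\circ\in K$ and its $(k+1)$st singular value is at most $1-c$. Compare the objective at $\hat h$ and at $h^\circ$, using $F(\hat h)\ge\langle v^\circ,\hat h\rangle$ and (4.2). This gives
$$\|X\Delta\|^2\le2n\hat t\|h^\circ\|^2/b_0=O_p(q\sqrt k/b_0).$$
By (4.3), $\|\hat v-v^\circ\|=o_p(1)$. So $\hat v$ has at most $k$ singular values equal to one, and $\operatorname{rank}\hat\beta\le k$.

Suppose instead that the reverse inequality holds. Then $\|v^\circ\|_{\rm op}\ge1+c$ with probability tending to one. For a unit vector $h\in T$, the subgradient inequality and (4.2) give
$$\langle\hat v,h\rangle\le F(\hat h+h)-F(\hat h)\le\langle e,h\rangle+(\|\hat h\|+1)^2/b_0.$$
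Hence $\|X_T^\top X\Delta\|=O_p(nt_m/b_0)$. The projection of $X\Delta$ on the range of $X_T$ therefore has length $O_p(\sqrt q/b_0)$.

On the event $\operatorname{rank}\hat\beta=k$, we also have $\hat h_{22}=\hat h_{21}(B+\hat h_{11})^{-1}\hat h_{12}$, which has norm $O_p(1/b_0)$. So the remaining component of $X\Delta$ has length $O_p(q/b_0)$. By (4.3), $\|\hat v-v^\circ\|=o_p(1)$ on this event. But $\|\hat v\|_{\rm op}\le1$, so the event has probability tending to zero. □

The right side of (4.1) has minimum 24 at $\mu=12$, which again is $m\sim2\delta$. The critical value of $\kappa$ is thus the root $26.5\ldots$ of $\kappa^2(\kappa-6)=24(\kappa-2)^2$.

## 5. Discussion

Two effects compete in (2.1). A smaller training set is noisier, which raises the chosen penalty and helps to exclude superfluous terms from the full-sample fit. But as $m$ falls toward $\delta$, the best training fit approaches interpolation and the penalty collapses. For the lasso with $n/n_0\to\kappa>5$, Theorem 3 shows that the successful training sizes form the window
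$$\Big|\frac\delta m-\frac12\Big|<\frac12\sqrt{\frac{\kappa-5}{\kappa-1}}.$$

The best training size involves the unknown $\delta$, but CV can estimate it. Suppose that a splitting scheme has been specified for each $m$. Let $E_1$ and $E_2$ be the minima of (1.2) at $m_1=\lfloor n/2\rfloor$ and $m_2=\lfloor2n/3\rfloor$, and put
$$\hat\delta=\frac{E_1-E_2}{E_1/m_1-E_2/m_2}.$$

**COROLLARY 2.** *Suppose that $(2+c)\delta\le n\le C\delta$ and that Assumptions B and C hold. Let Assumption D hold uniformly for $m_1$, $m_2$ and all $m$ with $m/\delta$ in a fixed neighborhood of 2. Then CV with training size $\lfloor2\hat\delta\rfloor$ satisfies $\hat t/t_{2\delta}\to1$ in probability. In particular, it selects correctly with probability tending to one when $\kappa>5$ in the setting of Corollary 1, and when $\kappa>26.5\ldots$ in the setting of Theorem 4.*

PROOF. Theorem 1 gives $E_i/\sigma^2=m_i/(m_i-\delta)+o_p(1)$, so $\hat\delta/\delta\to1$ in probability. Its exceptional probability is $o(1/n)$, uniformly in $m$. The theorem therefore holds simultaneously for all $m$ near $2\delta$. The proofs of Theorems 3 and 4 use CV only through the limit of $\hat t/t_m$. □

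For $r$-fold CV we have $m=(1-1/r)n$, and Theorems 3 and 4 reduce to quadratic inequalities in $\kappa$. Table 1 lists the resulting thresholds. Two folds are nearly optimal in these settings, and additional folds are costly. This reverses the ordering that Zhang (1993) found for nested least squares, where two folds were the worst choice.

TABLE 1. *Limiting critical sample sizes. The lasso row assumes $\Sigma=I$ and $\log k/\log p\to0$.*

| | best $d$ | $r=2$ | $r=3$ | $r=5$ | $r=10$ | $r=20$ |
|---|---|---|---|---|---|---|
| Lasso, $n/(k\log p)$ | 10 | 10.5 | 13.7 | 21.3 | 41.1 | 81.1 |
| Nuclear norm, $n/(kq)$ | 26.5 | 26.8 | 32.2 | 47.1 | 86.5 | 166.2 |

Assumption A excludes training sets of size $\delta$ or less. Such a choice is not a general remedy, because it fails for a sparser signal. To see this, take the lasso with $\Sigma=I$, $n\asymp\delta$, $d/n\to\lambda\in(0,1)$ and $m\le(1+o(1))\delta$. Set coefficients to zero until the statistical dimension is asymptotic to $(1-\epsilon)m$. With a wide enough grid, Theorem 3 applies along subsequences with $\rho=1-\epsilon$ and $\kappa\le1/\{(1-\lambda)(1-\epsilon)\}$. For small $\epsilon$ it gives failure.

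The results have several limitations. They concern Gaussian data, strong signals and the convention (1.1), in which the penalty per observation is carried over to the full sample unchanged. Leave-one-out CV is not covered. The approximations in Lemma 4 converge slowly, so the lasso constants in Table 1 should be read as limits.

## REFERENCES

AMELUNXEN, D., LOTZ, M., MCCOY, M. B. and TROPP, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

BACH, F. R. (2008). Consistency of trace norm minimization. *J. Mach. Learn. Res.* **9** 1019–1048.

CHETVERIKOV, D., LIAO, Z. and CHERNOZHUKOV, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* **49** 1300–1317.

FENG, Y. and YU, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* **29** 1607–1630.

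GORDON, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

LENG, C., LIN, Y. and WAHBA, G. (2006). A note on the lasso and related procedures in model selection. *Statist. Sinica* **16** 1273–1284.

MEINSHAUSEN, N. and BÜHLMANN, P. (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* **34** 1436–1462.

MIOLANE, L. and MONTANARI, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49** 2313–2335.

OYMAK, S., THRAMPOULIDIS, C. and HASSIBI, B. (2013). The squared-error of generalized LASSO: A precise analysis. arXiv:1311.0830.

SHAO, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88** 486–494.

STOJNIC, M. (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

THRAMPOULIDIS, C., OYMAK, S. and HASSIBI, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Proc. Mach. Learn. Res.* **40** 1683–1709.

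THRAMPOULIDIS, C., PANAHI, A. and HASSIBI, B. (2015). Asymptotically exact error analysis for the generalized $\ell_2^2$-LASSO. In *Proc. IEEE International Symposium on Information Theory*.

VAITER, S., GOLBABAEE, M., FADILI, J. and PEYRÉ, G. (2015). Model selection with low complexity priors. *Inf. Inference* **4** 230–287.

WAINWRIGHT, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

ZHANG, P. (1993). Model selection via multifold cross validation. *Ann. Statist.* **21** 299–313.

ZHU, L. and JIANG, J. (2026). A sharp boundary for cross-validated lasso penalties. arXiv:2612.48699.

ZOU, H., HASTIE, T. and TIBSHIRANI, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35** 2173–2192.
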